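\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cJ}{\mathcal{J}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}\newtheorem{remark}{Remark}

\title{Robust dynamical stabilization at least cost:\\ periodic pulses are optimal for strong actuators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the linearized undamped inverted pendulum $\ddot x=(\omega^2-v(t))x$, where $\omega$ is only known to lie in $[a,b]$. We look for the measurable open-loop control $0\leq v\leq M$ of least time average that prevents exponential growth for almost every such $\omega$. No periodicity is assumed. If $M\geq16b^2$, or if $M\geq4b^2$ and the interval is narrow enough, we prove that an explicit periodic train of square pulses is optimal, and that it is a turnpike for every stabilizing control with the same average. For every $M>b^2$, the least cost is equivalent to an explicit constant divided by $\ln\frac1{b-a}$ as $a\to b$. In spectral terms, under either of the first two assumptions, a Kronig--Penney potential has the least mean depth among all potentials with values in $[-M,0]$ whose absolutely continuous spectrum has essential support containing $[-b^2,-a^2]$.
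\end{abstract}

\section{The robust optimal control problem}\label{sec_OCP}

Let $0\leq a<b$ and $M>b^2$. We consider the family of systems
\begin{equation}\label{syst}
\ddot x(t)=(\omega^2-v(t))\,x(t),\qquad 0\leq v(t)\leq M,\qquad \omega\in[a,b],
\end{equation}
driven by one measurable control $v$ on $[0,+\infty)$. Let $\Phi_\omega(t)$ be the fundamental matrix of \eqref{syst}. We say that $v$ is \emph{stabilizing} if
\begin{equation}\label{stab}
\lim_{t\to+\infty}\frac1t\ln\Vert\Phi_\omega(t)\Vert=0\qquad\textrm{for almost every }\omega\in[a,b],
\end{equation}
and we study the problem
\begin{equation}\label{OCP}
c(a,b,M)=\inf\Big\{\liminf_{\tau\to+\infty}\frac1\tau\int_0^\tau v(t)\,dt\ \Big\vert\ v\textrm{ is stabilizing}\Big\}.
\end{equation}

Set $k_\omega=\sqrt{M-\omega^2}$ and $\varphi(\omega,p)=\frac1{k_\omega}\mathrm{Arctan}\frac{p}{k_\omega}$, and define $t_+^*,t_-^*>0$ by
\begin{equation}\label{tstar}
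t_+^*=\varphi\big(b,\,b\tanh(bt_-^*)\big)=\varphi\big(a,\,a\coth(at_-^*)\big),
\end{equation}
where $a\coth(at)=1/t$ if $a=0$. There is exactly one solution. Indeed, as functions of $t_-^*$, the first expression increases from $0$ to $\varphi(b,b)$, and the second decreases to $\varphi(a,a)<\varphi(b,b)$. Let $v_*$ be the control of period $2(t_+^*+t_-^*)$, and $c_*$ its average, given by
\begin{equation}\label{vstar}
v_*(t)=\left\{\begin{array}{ll}M&\textrm{if}\ \ |t|<t_+^*,\\ 0&\textrm{if}\ \ t_+^*<|t|\leq t_+^*+t_-^*,\end{array}\right.
\qquad c_*=\frac{Mt_+^*}{t_+^*+t_-^*}.
\end{equation}

\begin{theorem}\label{main_thm}
Assume that one of the following holds:
\begin{itemize}
\item[$\bf(H_1)$] $M\geq16b^2$;
\item[$\bf(H_2)$] $M\geq4b^2$ and $a\geq a_0$, for some $a_0<b$ depending only on $b$ and $M$.
\end{itemize}
Then $c(a,b,M)=c_*$. The control $v_*$ is optimal, and it makes all solutions of \eqref{syst} bounded for every $\omega\in(a,b)$.

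Moreover, if $v$ is stabilizing and $\frac1\tau\int_0^\tau v\to c_*$, then, for every $R>0$,
\begin{equation}\label{turnpike}
\lim_{\tau\to+\infty}\frac1\tau\int_0^\tau\Big(\min_{t_0\in\R}\int_0^R|v(t+s)-v_*(t_0+s)|\,ds\Big)dt=0.
\end{equation}
In particular, the translates of $v_*$ are the only periodic optimal controls.
\end{theorem}

\begin{theorem}\label{thm_log}
For any fixed $M>b^2$, as $a\to b$,
$$
c(a,b,M)\sim c_*\sim\frac{2bM\varphi(b,b)}{\ln\frac1{b-a}}.
$$
\end{theorem}

\begin{remark}\label{rem_narrow}
As $a\to b$, \eqref{tstar} forces $t_-^*\to+\infty$ and $t_+^*\to\varphi(b,b)$. Both partial derivatives of $\varphi$ are positive at $(b,b)$, so \eqref{tstar} also gives
$$
b-a\asymp\varphi(b,b)-\varphi(a,a)\asymp\exp(-2bt_-^*)+\exp(-2at_-^*).
$$
Hence $2bt_-^*\sim\ln\frac1{b-a}$, which is the second equivalence in Theorem \ref{thm_log}.
\end{remark}

\begin{remark}
Lazarus and Tr\'elat \cite{LT,LT2} asked for the least current that holds a compass in its unstable position. For a known $\omega$ and a given period, they found the cheapest control that admits a nontrivial solution with that period. The average of $v$ then tends to $0$ as the period grows, but the stability zone shrinks to a point and their experiment eventually fails. Problem \eqref{OCP} is their question with a prescribed tolerance. The first equality in \eqref{tstar} says that $v_*$ is the control of \cite{LT} for $\omega=b$. The second one selects the period.
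\end{remark}

\begin{remark}
Extremal problems for stability zones go back to Krein \cite{Krein}. At fixed period, square wells minimize the width of the first band \cite{AS} and maximize the relative width of the first gap \cite{KO}; upper bounds on band lengths are in \cite{GT}. Without periodicity, the closest result is the inequality $\frac{d}{dE}\alpha^2\geq1$ of Deift and Simon \cite{DS} for the rotation number $\alpha$ on the absolutely continuous spectrum. Bounds of the same kind for Jacobi matrices are in \cite{DS,PR,SS}. Those bounds are attained by constant coefficients. We borrow from \cite{DS} the idea of a differential inequality for $\alpha$. Our main task is to prove one that involves the cost and is attained by $v_*$ at every energy of the band (Proposition \ref{prop_ineq}).
\end{remark}

\section{Proof of Theorem \ref{main_thm}}

Throughout, $E=-\omega^2$ belongs to $I=(-b^2,-a^2)$ and $k=k_\omega$. We write \eqref{syst} as $\ddot x+ux=0$, with
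$$
u=v+E\in[u_-,u_+],\qquad u_-=-\omega^2,\qquad u_+=k^2.
$$
Applied to a quantity depending on $E$, a prime denotes the derivative with respect to $E$, the control $v$ being fixed.

\subsection{Preliminaries and reduction to stationary controls}

\paragraph{The envelope system.}
A function $m=(z+i)/G$, with $G>0$ and $z\in\R$, solves the Riccati equation $\dot m=-u-m^2$ if and only if
\begin{equation}\label{env}
\dot G=2z,\qquad \dot z=\Gamma-uG,\qquad\textrm{where}\quad\Gamma=\frac{1+z^2}{G}.
\end{equation}
These are the envelope equations of \cite{CS}. They imply
\begin{equation}\label{env2}
\dot\Gamma=-u\dot G,\qquad \frac d{dt}\frac zG=\frac{1-z^2}{G^2}-u,
\end{equation}
and $\sqrt G\exp(i\int dt/G)$ solves $\ddot x+ux=0$. We denote by $\bar u$, $\bar G$ and $\alpha$ the averages of $u$, $G$ and $1/G$. Sturm's comparison theorem gives $0\leq\alpha\leq k$.

\paragraph{Stationary controls.}
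Let $\mathcal V$ be the set of measurable $v:\R\to[0,M]$. It is compact and metrizable for the weak-star topology. Given a control $v$, extended by $0$ to $t<0$, set $\mu_\tau=\frac1\tau\int_0^\tau\delta_{v(\cdot+t)}\,dt$. Every limit point of $\mu_\tau$ as $\tau\to+\infty$ is a translation invariant probability measure on $\mathcal V$. The cost of such a measure $\nu$ is $c_\nu=\int(\int_0^1v)\,d\nu$.

We say that an ergodic measure $\nu$ is \emph{stable} if, for every $E\in I$, there is a continuous map $m(\cdot,E)$ from $\mathrm{supp}\,\nu$ to the upper half-plane $\C_+$ such that $t\mapsto m(v(\cdot+t),E)$ solves the Riccati equation, and the corresponding $\nu$-averages satisfy
\begin{equation}\label{DS}
\alpha'(E)=\tfrac12\bar G(E)\qquad\forall E\in I.
\end{equation}

\begin{lemma}\label{lem_red}
If $v$ is stabilizing and $\mu=\lim\mu_{\tau_j}$ with $\tau_j\to+\infty$, then almost every ergodic component of $\mu$ is stable.
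\end{lemma}

\begin{proof}
For $\zeta\in\C_+$, let $m(v,\zeta)=\dot x(0)/x(0)\in\C_+$ be the Weyl function, where $x\in L^2(0,+\infty)$ solves $\ddot x+(v+\zeta)x=0$. It is continuous in $v$ and holomorphic in $\zeta$. For an invariant measure $\nu$, the Lyapunov exponent is $\gamma_\nu(\zeta)=-\mathrm{Re}\int m\,d\nu$. Averaging $\frac d{dt}\ln\mathrm{Im}\,m$ gives
\begin{equation}\label{kot}
2\gamma_\nu(\zeta)=\mathrm{Im}\,\zeta\int\frac{d\nu}{\mathrm{Im}\,m}>0.
\end{equation}
We use Kotani's theorem (\cite{Kotani}, see also \cite[Chapter VII]{CL}): \emph{if $\nu$ is ergodic and $\gamma_\nu(E+i0)=0$ for almost every $E\in I$, then, for $\nu$-almost every $v$, $m(v,\cdot)$ extends to a holomorphic map from $(\C\setminus\R)\cup I$ to $\C_+$.}

Let $f_j(\zeta)=\tau_j^{-1}\ln\Vert\Phi(\tau_j,\zeta)\Vert$, where $\Phi$ is the fundamental matrix at energy $\zeta$. These functions are subharmonic and locally uniformly bounded. The Weyl solution decays at the rate $\gamma_\mu$ along $\tau_j$, and $\Vert\Phi\Vert=\Vert\Phi^{-1}\Vert$. Hence $f=\limsup f_j\geq\gamma_\mu$ on $\C_+$. Outside a polar set, $f$ equals its upper semicontinuous regularization \cite[Theorem 3.4.3]{Ransford}. So \eqref{stab} gives $\gamma_\mu(E+i0)=0$ almost everywhere on $I$. By Fatou's lemma and Fubini's theorem, the same holds for almost every ergodic component $\nu$.

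Kotani's theorem applies to such a $\nu$. By normal families, the extension exists for all $v\in\mathrm{supp}\,\nu$, is jointly continuous, and still solves the Riccati equation. Letting $\mathrm{Im}\,\zeta\to0$ in \eqref{kot} shows that $\int m\,d\nu=i\alpha$ on $I$. Dividing \eqref{kot} by $\mathrm{Im}\,\zeta$ and using the Cauchy--Riemann equations gives \eqref{DS}.
\end{proof}

\subsection{Analysis of the bang-bang loops}

Fix $E\in I$. In the $(G,\Gamma)$-plane, trajectories have slope $-u$ and $z^2=G\Gamma-1$. Let $0<G_-<G_+$ satisfy $w:=1/(G_-G_+)<u_+$. The two lines of slopes $-u_\pm$ through the points $(G_\pm,1/G_\pm)$ meet at a point $(G_s,\Gamma_s)$ with $G_-<G_s<G_+$. We set $z_s=\sqrt{G_s\Gamma_s-1}$.

The \emph{loop} with extreme values $G_\pm$ is the periodic solution of \eqref{env} that runs back and forth along these two segments. Thus $u=u_-$ when $G<G_s$ and $u=u_+$ when $G>G_s$. It spends a time $T_\pm=2t_\pm$ with $u=u_\pm$, and its period is $T=T_++T_-$. Set
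\begin{gather*}
X=\frac{\tan(kt_+)}k,\qquad Y=\frac{\tanh(\omega t_-)}\omega,\qquad L=X+Y,\qquad d_\pm=1-u_\pm XY,\\
\varepsilon_+=u_+X^2,\qquad\varepsilon_-=u_-Y^2,\qquad N=(1+\varepsilon_+)(1+\varepsilon_-),\\
s_\pm=\frac{\sin(\sqrt{u_\pm}\,T_\pm)}{\sqrt{u_\pm}},\qquad p_\pm=\sqrt{u_\pm}\cot(\sqrt{u_\pm}\,T_\pm).
\end{gather*}
Then $s_+=2X/(1+\varepsilon_+)$ and $p_+=(1-\varepsilon_+)/(2X)$, and likewise for $s_-,p_-$ with $Y,\varepsilon_-$.

On an arc starting from $(G_\pm,0)$, the difference $G-G_\pm$ is proportional to $\sin^2(\sqrt{u_\pm}\,t)$. At the switching point this gives
$$
G_s-G_-=z_sY,\qquad G_+-G_s=z_sX,\qquad\Gamma_s-u_\pm G_s=\mp2p_\pm z_s.
$$
Using the slopes of the segments and $z_s^2=(G_s-G_-)(wG_+-u_-G_s)$, we infer that
\begin{gather}
w=\frac{u_+X+u_-Y}L,\qquad G_\mp=\frac{z_sL\,d_\pm}{MXY},\label{geom}\\
G_s=\frac{2z_s}M(p_++p_-),\qquad\frac{\Gamma_s}{G_s}=u_-+\frac{Mp_-}{p_++p_-}.\label{switch}
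\end{gather}
By \eqref{geom}, $w$ determines $X/Y$ and $G_+/G_-$ determines $XY$. Hence loops correspond bijectively to the points of the connected open set
$$
Z=\big\{(T_+,T_-)\ \big\vert\ 0<kT_+<\pi,\ \ T_->0,\ \ u_+X+u_-Y>0,\ \ u_+XY<1\big\}.
$$

Let $\theta=\alpha T=\int_0^Tdt/G$. The half-trace of the monodromy matrix is
$$
\Delta=\cos\theta=s_+s_-\Big(p_+p_--\frac{u_++u_-}2\Big),
$$
whence
\begin{equation}\label{Delta}
1+\Delta=\frac{2d_+d_-}N,\qquad1-\Delta=\frac{2wL^2}N,\qquad z_s\sin\theta=\frac M2s_+s_-.
\end{equation}
Here $0<\theta<\pi$, because $|\Delta|<1$ on $Z$ and $\theta$ is small for small loops. The last formula in \eqref{Delta} follows from the first two, \eqref{geom} and $wG_-G_+=1$.

\begin{lemma}\label{lem_der}
Regard $\theta$ as a function of $(T_+,T_-,E)$, and set $h_\pm=(\Gamma_s+u_\pm G_s)/2$. Then $\partial_{T_\pm}\theta=h_\pm$ and $\theta'=T\bar G/2$. Moreover,
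\begin{equation}\label{area}
\cS:=h_+T_++h_-T_--\theta=\int_0^T\frac{z^2}G\,dt>0,
\end{equation}
and the Hessian of $\theta$ in $(T_+,T_-)$ is
\begin{equation}\label{hess}
\nabla^2\theta=\frac{Mz_s}{2\sin^2\theta}\begin{pmatrix}-\Delta s_-/s_+&1\\1&-\Delta s_+/s_-\end{pmatrix}.
\end{equation}
\end{lemma}

\begin{proof}
The monodromy matrix based at any time is $\cos\theta\,\mathrm{Id}+\sin\theta\left(\begin{smallmatrix}-z&G\\-\Gamma&z\end{smallmatrix}\right)$. Varying its trace gives the first derivatives. The function $(\Gamma+uG)/2$ equals $h_\pm$ on the two arcs, and $\int_0^T\Gamma=\int_0^TuG$ by \eqref{env}. This gives \eqref{area}.

For \eqref{hess}, write $\partial_\pm=\partial_{T_\pm}$ and differentiate $\cos\theta=\Delta$ twice. Since $\partial_\pm^2\Delta=-u_\pm\Delta$, we get $\partial_\pm^2\theta=-(h_\pm^2-u_\pm)\cot\theta$, where $h_\pm^2-u_\pm=z_s^2/s_\pm^2$. The identity $\partial_+\Delta\,\partial_-\Delta-\Delta\,\partial_+\partial_-\Delta=\frac{u_++u_-}2$ gives
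$$
\sin^3\theta\;\partial_+\partial_-\theta=-\partial_+\partial_-\Delta-\frac{u_++u_-}2\Delta=\frac{M^2}4s_+s_-.
$$
We conclude with \eqref{Delta}.
\end{proof}

\paragraph{Dependence on $E$.}
At fixed $T_\pm$, set $e_+=X'/X$, $e_-=Y'/Y$ and $\ell_\pm=-s_\pm'/s_\pm$. Direct differentiation gives
\begin{equation}\label{el0}
\ell_\pm=\frac{1-p_\pm T_\pm}{2u_\pm},\qquad p_\pm'=p_\pm\ell_\pm-t_\pm<0,\qquad\frac{\varepsilon_\pm'}{1+\varepsilon_\pm}=\ell_\pm+e_\pm,
\end{equation}
with $\ell_++e_+=t_+X$ and $\ell_-+e_-=t_-Y$. Since $t_+=X\int_0^1\frac{d\sigma}{1+\varepsilon_+\sigma^2}$, we get
\begin{equation}\label{el}
\ell_+=\frac{X^2}2\int_0^1\frac{1+\sigma^2}{1+\varepsilon_+\sigma^2}\,d\sigma,\qquad e_+=\frac{X^2}2\int_0^1\frac{1-\sigma^2}{1+\varepsilon_+\sigma^2}\,d\sigma,
\end{equation}
and likewise for $\ell_-,e_-$ with $Y,\varepsilon_-$.

We have $\cS=\int_{G_-}^{G_+}|z|\,dG/G$, and $z^2$ is quadratic in $G$ on each arc, with leading coefficient $-u_\pm$. Therefore
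\begin{equation}\label{f}
\frac{\cS}{z_s}=\int_0^1\frac{\sqrt{\sigma(1+\varepsilon_-(1-\sigma))}}{y_-+\sigma}\,d\sigma+\int_0^1\frac{\sqrt{\sigma(1+\varepsilon_+(1-\sigma))}}{y_+-\sigma}\,d\sigma,
\end{equation}
where
$$
y_-=\frac{G_-}{z_sY}=\frac{Ld_+}{MXY^2},\qquad y_+=\frac{G_+}{z_sX}=\frac{Ld_-}{MX^2Y}\geq\frac LX.
$$
The positive quantities $1/X$, $1/Y$, $d_+$, $\omega^2$ and $\omega^2Y$ decrease with $E$. Hence so do $My_-=\frac{d_+}Y(\frac1X+\frac1Y)$ and $My_+=\frac1X(\frac1X+\frac1Y+\omega^2Y)+\omega^2$. As $\varepsilon_\pm'>0$, it follows that
\begin{equation}\label{n}
n:=\big(\ln(\cS/z_s)\big)'>0.
\end{equation}

\subsection{The surface of loops and its tangent planes}

To each loop we attach the numbers $\lambda=\cS'/\cS$ and
\begin{equation}\label{ABC}
A=\frac1{\lambda G_s-G_s'},\qquad B=-2\lambda A,\qquad C=A\,(G_s+\Gamma_s'-\lambda\Gamma_s).
\end{equation}
By \eqref{switch} and \eqref{n}, $\lambda G_s-G_s'=G_s\big(n-(\ln(p_++p_-))'\big)>0$. Hence $A>0$.

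Fix a reference loop, with durations $T_\pm^0$ and with its quantities $h_\pm^0(E)$, $\cS$, $\lambda$, $A$, $B$, $C$. On $Z$, define
$$
\Theta(T_+,T_-)=(\partial_E-\lambda)\big(\theta(T_+,T_-,E)-h_+^0T_+-h_-^0T_-\big).
$$
By Lemma \ref{lem_der}, $\Theta$ and its gradient vanish at the reference loop, and there
\begin{equation}\label{hessTheta}
\nabla^2\Theta=\cS\,\big(\nabla^2\theta/\cS\big)'.
\end{equation}
Since $h_+^0T_++h_-^0T_-=T(\Gamma_s^0+\bar uG_s^0)/2$ and $\bar u'=1$, we also have on $Z$
\begin{equation}\label{J}
\cJ:=\bar u+A\bar G+B\alpha-C=\frac{2A}T\,\Theta.
\end{equation}

\begin{lemma}\label{lem_diffeo}
The map $(\alpha,\bar G)$ is a diffeomorphism from $Z$ onto the convex set $\Omega=\{0<\alpha<k,\ \alpha\bar G>1\}$. Moreover, $\alpha\geq\sqrt{\bar u}$ for every loop with $\bar u>0$.
\end{lemma}

\begin{proof}
At any loop, \eqref{J} gives $d\bar u=-A\,d\bar G-B\,d\alpha$. A vector annihilated by $d\alpha$ and $d\bar G$ is thus annihilated by $d\bar u$, so it is radial. But the radial derivative of $\alpha$ is $\cS/T>0$. Hence the map is a local diffeomorphism. Its image is open, and lies in $\Omega$ by the Sturm and Cauchy--Schwarz inequalities.

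Since $\Omega$ is simply connected, it suffices to prove that the map is proper. Take loops along which $(\alpha,\bar G)$ converges in $\Omega$. Then $T<\pi/\alpha$ is bounded, and we may assume that $T_\pm$ converge. If both tend to $0$, then $\alpha\bar G\leq G_+/G_-=d_-/d_+\to1$. If only $T_+\to0$, then $\lim\Delta>1$. If only $T_-\to0$, then $\alpha\to k$. So both limits are positive, $X<1/(u_+Y)$ is bounded, and $\lim\theta>0$. If $\theta\to\pi$, then $z_s\to+\infty$ by \eqref{Delta}, and $T\bar G\geq T_+z_sY\to+\infty$. Hence $|\lim\Delta|<1$, and the limit belongs to $Z$ by \eqref{Delta}.

Finally, assume that $\bar u>0$. Since $u_+X+u_-Y\geq u_+t_++u_-t_-$, the open segment from the origin to $(T_+,T_-)$ lies in $Z$. Along it $\alpha$ increases, and $\alpha\to\sqrt{\bar u}$ at the origin because $\Delta=1-\bar uT^2/2+o(T^2)$.
\end{proof}

Thus $\bar u=F(\alpha,\bar G)$ for a smooth function $F$ on $\Omega$, and $\cJ$ is the difference between $F$ and its tangent plane at the reference loop.

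\subsection{Convexity of the surface}

\begin{lemma}\label{lem_local}
The Hessian of $F$ is positive definite at every loop such that $X\leq Y$.
\end{lemma}

\begin{proof}
We have $0<\varepsilon_+<X/Y\leq1$ and $-1<\varepsilon_-<0$. So \eqref{el} gives
\begin{equation}\label{bounds}
e_+\leq\frac{X^2}3\leq\frac{Y^2}3\leq e_-\leq\frac{Y^2}2,\qquad\frac32e_+\leq\ell_+\leq\frac{2X^2}3\leq2e_-\leq\ell_-\leq\frac{2Y^2}{3(1+\varepsilon_-)}.
\end{equation}
Set $\delta=\ell_--\ell_+\geq0$, $\bar e=e_++e_-$, $D=-\Delta'$ and
$$
\eta=\frac{X(e_--e_+)}L=e_--\frac{L'}L,\qquad g_\pm=-\frac{d_\pm'}{d_\pm}=\frac{XY(1+u_\pm\bar e)}{d_\pm}.
$$
Since $\omega Y<1$, we have $1\leq d_-\leq L/Y$ and $Y^2(1-\omega^2\bar e)\geq Y^2-\bar e\geq e_--e_+$. Hence $0\leq\eta\leq g_-\leq g_+$. By \eqref{Delta} and \eqref{el0},
$$
\Lambda:=\frac D{1+\Delta}=g_++g_-+\ell_++\ell_-+\bar e.
$$
We proceed in three steps.

\medskip
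\noindent{\it Step 1: $D>\delta$.}
We have $d_+\Lambda\geq d_+(g_++\bar e)=XY+\bar e\geq(1+\varepsilon_+)Y^2/3$. Therefore
$$
D=\frac{2d_+d_-\Lambda}N\geq\frac{2Y^2}{3(1+\varepsilon_-)}\geq\ell_->\delta.
$$

\noindent{\it Step 2: $\Lambda-n>\delta/2$.}
The number $n$ is a weighted average of the logarithmic $E$-derivatives of the two integrands in \eqref{f}. We have
$$
-y_-'/y_-=g_++\bar e+\eta\leq\Lambda-\ell_+-\ell_-,\qquad-y_+'/y_+=g_-+2e_++\eta.
$$
The logarithmic derivative of the first integrand is at most $\frac12(\ell_-+e_-)(1-\sigma)-y_-'/y_-$. That integrand is $\sigma^{-1/2}$ times an increasing function of $\sigma$. So the average of $1-\sigma$ against it is at most $2/3$. By \eqref{bounds}, the logarithmic derivative of the first integral is thus at most
$$
\frac{\ell_-+e_-}3+\Lambda-\ell_+-\ell_-\leq\Lambda-\ell_+-\frac{\ell_-}2<\Lambda-\frac\delta2.
$$
For the second integrand, note that $y_+/(y_+-\sigma)\leq L/Y\leq2$ and $\eta L/Y\leq e_--e_+$. Its logarithmic derivative is therefore at most
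$$
\frac{\ell_++e_+}2+2g_-+4e_++e_--e_+\leq\Lambda-\ell_--\frac{\ell_+}2+\frac52e_+\leq\Lambda-\frac\delta2,
$$
where we used $e_+\leq\ell_-/2$ and $\frac32e_+\leq\ell_+$.

\medskip
\noindent{\it Step 3.}
Take the loop under study as the reference loop. By \eqref{J}, it suffices to show that the matrix \eqref{hessTheta} is positive definite. By \eqref{hess}, it is congruent to
$$
\begin{pmatrix}D-\Delta(\xi-\delta)&\xi\\\xi&D-\Delta(\xi+\delta)\end{pmatrix},\qquad\xi=-n-\frac{2\Delta D}{\sin^2\theta}.
$$
Set $\chi=\Lambda-n$, so that $\delta/2<\chi<\Lambda$. The two numbers
$$
D-\Delta\xi+\xi=(1-\Delta)\chi,\qquad D-\Delta\xi-\xi=(1+\Delta)\Big(\frac D{1-\Delta}+n\Big)
$$
are positive, and their sum is the trace. The determinant is their product minus $\Delta^2\delta^2$, that is,
$$
\chi(2D-\chi\sin^2\theta)-\Delta^2\delta^2.
$$
This expression is concave in $\chi$. At $\chi=\delta/2$ it is at least $\frac34\delta^2\sin^2\theta\geq0$, by Step 1. At $\chi=\Lambda$ it equals $D^2-\Delta^2\delta^2>0$. Hence it is positive in between.
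\end{proof}

In the rest of Section 2 we assume $M\geq4b^2$, so that $\omega^2\leq k^2/3$. We set
$$
\bar u_1=\tfrac25M-\omega^2>0,\qquad U=\{F<\bar u_1\}\subset\Omega.
$$
The set $U$ consists of the loops with $t_+<\frac23t_-$.

\begin{lemma}\label{lem_U}
The set $U$ is convex, and $F$ is strictly convex on $U$.
\end{lemma}

\begin{proof}
On $U$ we have $kY\geq g(kt_+)$, where $g(s)=\sqrt3\tanh(\sqrt3s/2)$ is concave and increasing, with $g(\pi/4)>1$. If $kt_+\geq\pi/4$, then $k^2XY>1$, which is excluded. Hence $kt_+<\pi/4$ and $kX\leq4kt_+/\pi\leq g(kt_+)\leq kY$. So Lemma \ref{lem_local} applies throughout $U$.

The set $U$ is connected. Indeed, for each $t_->0$ it is described by
$$
\varphi(\omega,\omega\tanh\omega t_-)<t_+<\min\big(\tfrac23t_-,\ \varphi(\omega,\omega\coth\omega t_-)\big),
$$
and this interval is nonempty because its left endpoint is at most $t_-/3$. Now consider the pairs of points of $U$ joined by a segment contained in $U$. They form a nonempty open subset of $U\times U$. This subset is also closed. Indeed, a limit segment lies in $\Omega$, and on it $F$ is at most the larger of its endpoint values. Hence $U$ is convex.
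\end{proof}

\subsection{The loop generated by $v_*$}

For the durations $t_\pm^*$, the relations \eqref{tstar} say that $u_+X+u_-Y=0$ at $E=-b^2$ and $u_+XY=1$ at $E=-a^2$. Both expressions increase with $E$. Hence $v_*$ generates a loop for every $E\in I$. In particular $|\Delta|<1$ on $I$, so all solutions of \eqref{syst} are bounded and $v_*$ is stabilizing. This only requires $M>b^2$.

\emph{From now on this loop is the reference loop}, and its averages are denoted by $\bar u_*,\bar G_*,\alpha_*$. At $E=-b^2$ we have $X/Y=\rho:=b^2/(M-b^2)\leq1/3$. As long as $X\leq Y$, we have $(\ln(X/Y))'=e_+-e_-\leq0$. Hence
\begin{equation}\label{rho}
t_+^*/t_-^*\leq X/Y\leq\rho\qquad\forall E\in I.
\end{equation}
So the reference loop belongs to $U$, it satisfies \eqref{bounds}, and $c_*\leq b^2$. The next lemma will take care of the loops outside $U$. It is the only place where the full strength of $\bf(H_1)$ or $\bf(H_2)$ is used.

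\begin{lemma}\label{lem_mult}
Assume $\bf(H_1)$ or $\bf(H_2)$, and let $E\in I$. Then $3\bar u+2B\alpha-C>0$ for every loop outside $U$, and $3r^2+2Br-C>0$ for every $r\geq\sqrt{\bar u_1}$.
\end{lemma}

\begin{proof}
Apart from $\bar u$ and $\alpha$ in Step 3, all quantities refer to the reference loop. Set $V=\bar u_*+\Gamma_s/G_s$.

\medskip
\noindent{\it Step 1: $G_sV'\geq2\bar G_*$.}
Integrating $\dot z=2h_\pm-2u_\pm G$ on each arc gives $\bar G_*=G_s-z_s\delta/(t_++t_-)$, where $\delta=\ell_--\ell_+\geq0$. By \eqref{switch} and \eqref{el0}, $G_sV'-2\bar G_*$ has the sign of
$$
t_+p_--t_-p_++\delta\Big(p_+p_-+\frac{p_++p_-}{t_++t_-}\Big).
$$
Since $0\leq t_+p_+\leq\frac12\leq t_-p_-$, the last fraction is at least $p_+/t_-$, and $p_-+1/t_-\leq3p_-$. So the displayed quantity is at least
$$
p_+\big(\ell_-(p_-+1/t_-)-t_-\big)+p_-(t_+-3\ell_+p_+).
$$
The second term is nonnegative, because $3\ell_+p_+\leq X(1-\varepsilon_+)\leq X/(1+\varepsilon_+)\leq t_+$. With $s=2\omega t_-$, the first term is nonnegative if $(s\coth s-1)(s\coth s+2)\geq s^2$. This is equivalent to $s^2+\frac s2\sinh2s\geq\cosh2s-1$, which holds coefficient by coefficient in the Taylor series.

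\medskip
\noindent{\it Step 2: bounds on $B$ and $C$.}
By \eqref{ABC}, $C=AG_sV'-\Gamma_s/G_s$. Also $C=\bar u_*+A\bar G_*+B\alpha_*$. Step 1 therefore gives
\begin{equation}\label{Cbound}
A\bar G_*\leq V+B\alpha_*,\qquad C\leq\bar u_*+V+2B\alpha_*.
\end{equation}
The function $G_s\sin\theta=s_+s_-(p_++p_-)$ decreases with $E$. Hence, by \eqref{ABC} and Lemma \ref{lem_der},
$$
-B=\frac2{G_s}+2A\frac{G_s'}{G_s}\leq\frac2{G_s}-AT\bar G_*\cot\theta.
$$
Set $\beta=\max(-B,0)$ and $\psi=|\tan\theta|$. Using \eqref{Cbound}, we obtain
\begin{equation}\label{Bbound}
\beta\leq\frac2{G_s}\quad\textrm{if }\theta\leq\frac\pi2,\qquad\beta\leq\frac{2\psi/G_s+VT}{\theta+\psi}\quad\textrm{if }\theta>\frac\pi2.
\end{equation}
In the second case $\theta=\pi-\mathrm{Arctan}\,\psi$. The tangents to $\mathrm{Arctan}$ at $0$ and at $\sqrt3$ show that $\theta+\psi\geq\max(\pi,\frac52+\frac34\psi)$.

Let $q=a\coth(at_-)\geq1/t_-$ be the value of $1/Y$ at $E=-a^2$. By \eqref{rho},
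$$
G_s\geq G_s\sin\theta=\frac{2(Xd_++Yd_-)}N\geq\frac{s_-}{1+\rho}\geq\frac{2t_-}{1+\rho},\qquad\textrm{so}\quad\frac2{G_s}\leq(1+\rho)q.
$$
By Step 1, $V$ is at most its value at $E=-a^2$. There $u_+XY=1$, and $\Gamma_s/G_s=q^2=u_+X/Y\leq(1+\rho)b^2$. Using $t_+\leq X$ and $t_-(1+\varepsilon_-)\leq Y$ at that energy, we get
\begin{equation}\label{Vbound}
V\leq(2+\rho)b^2,\qquad VT\leq T_+(k_a^2+q^2)+T_-(q^2-a^2)\leq2(2+\rho)q.
\end{equation}

\noindent{\it Step 3.}
We claim that
\begin{equation}\label{crit}
\alpha_*\leq\sqrt{\bar u_1}\qquad\textrm{and}\qquad\Xi:=\tfrac65M-2\omega^2-c_*-V-2\beta k>0.
\end{equation}
Under $\bf(H_1)$, we have $\rho\leq1/15$ and $q<1.04\,b$. So $\alpha_*<\pi q/2<2b<\sqrt{\bar u_1}$. By \eqref{Bbound} and \eqref{Vbound},
$$
\beta\leq q\max\big(\tfrac43(1+\rho),\tfrac45(2+\rho)\big)<\tfrac74b.
$$
Hence $\Xi\geq\frac65M-\frac{76}{15}b^2-\frac72b\sqrt M$, which is positive for $M\geq16b^2$.

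For $\bf(H_2)$, let $a\to b$. By Remark \ref{rem_narrow}, $\alpha_*$, $c_*$, $1/T$ and $1/G_s$ tend to $0$ uniformly on $I$, and the middle term of the bound on $VT$ in \eqref{Vbound} tends to $2M\varphi(b,b)$. By \eqref{Bbound}, $\limsup\sup_I\beta\leq\frac2\pi M\varphi(b,b)$. Hence, for $M\geq4b^2$,
$$
\liminf_{a\to b}\inf_I\Xi\geq\frac65M-2b^2-\frac{4M}\pi\mathrm{Arcsin}\frac b{\sqrt M}\geq\frac65M-2b^2-\frac43b\sqrt M>0.
$$
This gives $a_0$ and proves \eqref{crit}.

Now let $\bar u\geq\bar u_1$ and $\sqrt{\bar u}\leq\alpha\leq k$. By \eqref{Cbound} and \eqref{crit},
$$
3\bar u+2B\alpha-C\geq3\bar u_1-\bar u_*-V+2B(\alpha-\alpha_*)\geq\Xi>0.
$$
This covers the loops outside $U$, by Lemma \ref{lem_diffeo}, and also $r\in[\sqrt{\bar u_1},k]$. Finally, $\Xi>0$ implies $\beta<k$, since $VT=2(\theta+\cS)/G_s>0$. So $3r^2+2Br$ increases for $r\geq k$.
\end{proof}

\subsection{A sharp inequality at fixed energy}

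\begin{proposition}\label{prop_ineq}
Assume $\bf(H_1)$ or $\bf(H_2)$. For every stable measure $\nu$ and every $E\in I$,
$$
\cJ_\nu(E):=c_\nu-c_*+A(\bar G-\bar G_*)+B(\alpha-\alpha_*)\geq0.
$$
If equality holds for some $E$, then $\nu$ is carried by the translates of $v_*$.
\end{proposition}

\begin{proof}
Set $W(r)=r^2+A/r+Br-C$. By \eqref{env2}, along any trajectory,
\begin{equation}\label{lagr}
\mathcal L:=W(1/G)-\frac{z^2}{G^2}=u+AG+\frac BG-C+\frac d{dt}\frac zG.
\end{equation}
So the average of $\mathcal L$ is $\cJ$ on a loop, and $\cJ_\nu$ with respect to $\nu$. By Lemma \ref{lem_U}, $\cJ\geq0$ on $U$. By convexity along rays, $\cJ$ has a positive lower bound on $U$ outside any disc centered at the reference loop.

\medskip
\noindent{\it Step 1: $W>0$ on $(0,+\infty)$.}
Let $r^2<\bar u_1$, and let a loop shrink to the point $G=1/r$. Then $(\bar u,\alpha,\bar G)\to(r^2,r,1/r)$. So the loop eventually lies in $U$, away from the reference loop, and $\cJ\to W(r)$. Hence $W$ has a positive lower bound on $(0,\sqrt{\bar u_1}\,]$. For larger $r$, the function $rW(r)$ increases, by Lemma \ref{lem_mult}.

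\medskip
\noindent{\it Step 2: comparison with a loop.}
This step plays the role of the Stokes argument in \cite{LT}. Consider any trajectory of \eqref{env} between two consecutive zeros of $z$. There $G$ is monotone, with range $[G_-,G_+]$. As a function of $G$, $\Gamma$ has slope in $[-u_+,-u_-]$ and equals $1/G_\pm$ at the endpoints. Hence $w=1/(G_-G_+)\leq u_+$.

If $w=u_+$, then $u=u_+$ on the whole interval. The average of $1/G$ is then $k$ and that of $G$ is at least $1/k$. By \eqref{lagr}, the average of $\mathcal L$ is at least $W(k)>0$.

If $w<u_+$, the graph of $\Gamma$ lies below the two segments that define the loop with extreme values $G_\pm$. So, at each value of $G$, $|z|$ is at most its value on that loop. Now
$$
\int\mathcal L\,dt=\frac12\int_{G_-}^{G_+}\Big(\frac{W(1/G)}{|z|}-\frac{|z|}{G^2}\Big)dG,
$$
and the integrand is strictly decreasing in $|z|$, by Step 1. Hence $\int\mathcal L\,dt\geq\frac12T\cJ$, where $T$ and $\cJ$ are those of the loop. Equality holds only if the trajectory is one half of the loop.

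\medskip
\noindent{\it Step 3: $\cJ>0$ for every loop outside $U$.}
Suppose that a loop outside $U$ has $\cJ\leq0$. For $0<r<1$, the triple $(G(rt)/r,\,z(rt),\,r^2u(rt))$ solves \eqref{env}. It is admissible because $u_-<0<u_+$. The integral of $\mathcal L$ over its period is
$$
\frac T{r^2}\big(\bar ur^3+B\alpha r^2-Cr+A\bar G\big).
$$
At $r=1$ the cubic equals $\cJ\leq0$, and its derivative is positive by Lemma \ref{lem_mult}. So this integral is less than $T\cJ$ for $r<1$ close to $1$. By Step 2, the loop with extreme values $G_\pm/r$ then has a strictly smaller value of $T\cJ$.

Consider the loops with extreme values $\kappa G_\pm$, $\kappa\geq1$. As $\kappa\to+\infty$, we have $w\to0$ and $t_+/t_-\leq X/Y\to\omega^2/k^2\leq1/3$. So these loops lie in $U$ for $\kappa$ large. Hence $T\cJ$ attains a negative minimum over $\kappa\geq1$, necessarily at a loop outside $U$. The previous argument, applied to that loop, contradicts minimality.

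\medskip
\noindent{\it Step 4.}
We have $\mathcal L>0$ on $\{z=0\}$. By Steps 2 and 3, the integral of $\mathcal L$ between any two zeros of $z$ is nonnegative. It vanishes only if the trajectory between them is a succession of halves of the reference loop.

Take a $\nu$-typical trajectory. It stays in a compact subset of $\{G>0\}$, and $\cJ_\nu$ is the time average of $\mathcal L$, by Birkhoff's theorem. If $z\neq0$ for all large $t$, then $G$ is eventually monotone and $\int^{+\infty}|z|\,dt<+\infty$, so $\cJ_\nu>0$ by Step 1. Otherwise $z$ has arbitrarily large zeros, and $\cJ_\nu\geq0$.

Suppose that $\cJ_\nu=0$. For $j\geq1$, consider the event that $[-j,j]$ contains two zeros of $z$ between which $\int\mathcal L\,dt\geq1/j$. If it had positive probability, it would occur on disjoint time windows of positive frequency, and $\cJ_\nu$ would be positive. So, almost surely, all these integrals vanish. The zeros of $z$ are unbounded in both directions, by the previous paragraph and its analogue for $t\to-\infty$. Hence the trajectory is the reference loop and $v$ is a translate of $v_*$.
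\end{proof}

\subsection{Conclusion: integration across the band}

Let $\nu$ be stable. By \eqref{DS}, Lemma \ref{lem_der} and \eqref{ABC},
\begin{equation}\label{final}
\Big(\frac{\alpha-\alpha_*}{\cS}\Big)'=\frac{\bar G-\bar G_*-2\lambda(\alpha-\alpha_*)}{2\cS}=\frac{\cJ_\nu+c_*-c_\nu}{2A\cS}\qquad\textrm{on }I.
\end{equation}
At both ends of $I$ we have $\sin\theta\to0$ for the reference loop, so $z_s\to+\infty$ by \eqref{Delta}. The ratio $\cS/z_s$ stays bounded away from $0$, by \eqref{f}. Hence $\cS\to+\infty$. As $\alpha$ and $\alpha_*$ are bounded, $(\alpha-\alpha_*)/\cS$ tends to $0$ at both ends of $I$.

Suppose that $c_\nu\leq c_*$. By Proposition \ref{prop_ineq}, the right-hand side of \eqref{final} is nonnegative, so it vanishes identically. Thus $c_\nu=c_*$ and $\cJ_\nu=0$. We have proved that $c_\nu\geq c_*$ for every stable $\nu$, with equality only if $\nu$ is carried by the translates of $v_*$.

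Let $v$ be stabilizing. By Lemma \ref{lem_red}, every limit point of $\mu_\tau$ has cost at least $c_*$. Hence $c(a,b,M)=c_*$. If the averages of $v$ converge to $c_*$, then every limit point is carried by the translates of $v_*$. Since $v_*$ only takes the values $0$ and $M$, the function $v\mapsto\min_{t_0}\int_0^R|v-v_*(t_0+\cdot)|$ is continuous on $\mathcal V$. Integrating it against $\mu_\tau$ gives \eqref{turnpike}. Theorem \ref{main_thm} is proved.

\section{Additional remarks}

\subsection{The logarithmic law: proof of Theorem \ref{thm_log}}

Let $M>b^2$ be arbitrary. Since $v_*$ is stabilizing, $c(a,b,M)\leq c_*$. By Remark \ref{rem_narrow} and Lemma \ref{lem_red}, it remains to bound $c_\nu$ from below, for stable measures $\nu=\nu_a$ such that $c_\nu\to0$ as $a\to b$. Let $\mathcal N(E)$ be the integrated density of states of $\nu$, which is the mean number of zeros of a real solution per unit time. By the Thouless formula (see \cite{CL}), $\gamma_\nu$ is a nonnegative subharmonic function on $\C$ with Riesz measure $d\mathcal N$. It vanishes on $I$.

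Each zero has a minimal cost, as in Krein's estimates \cite{Krein}. Let $0<\omega\leq b$. Between consecutive zeros of a solution, $p=\dot x/x$ runs from $+\infty$ to $-\infty$, and
$$
v\,(k_\omega^2+p^2)+M\dot p=(M-v)(\omega^2-p^2).
$$
Dividing by $k_\omega^2+p^2$ and integrating over $\{|p|<\omega\}$ gives $\int v\geq2M\varphi(\omega,\omega)$. Hence
\begin{equation}\label{zeros}
c_\nu\geq2M\varphi(\omega,\omega)\,\mathcal N(-\omega^2).
\end{equation}

Next we count the zeros. Fix $0<\epsilon<\min(b^2,1/2)$. On the disc of center $-b^2$ and radius $\epsilon$, the Green function is at most $\ln(1/|\zeta-\tilde\zeta|)$. Let $H$ be the Poisson integral of $\gamma_\nu$ on this disc. Averaging the Riesz decomposition of $\gamma_\nu$ over $I$ gives
$$
\inf_IH\leq\mathcal N(-b^2+\epsilon)\Big(\ln\frac1{b-a}+O(1)\Big).
$$
Since $c_\nu\to0$, $\nu$ converges to the Dirac mass at $v=0$. So $\gamma_\nu(\zeta)\to\mathrm{Re}\sqrt{-\zeta}$ off the real axis. By Fatou's lemma and Harnack's inequality, $\liminf\inf_IH\geq b$. We insert the resulting lower bound on $\mathcal N$ in \eqref{zeros} with $\omega^2=b^2-\epsilon$, and let $\epsilon\to0$. This proves Theorem \ref{thm_log}.

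\subsection{On the assumptions}

The constants $16$ and $4$ come from our estimates, and we do not claim that they are sharp. When neither $\bf(H_1)$ nor $\bf(H_2)$ holds, we do not know whether $v_*$ is exactly optimal. Theorem \ref{thm_log} only gives optimality to leading order for narrow intervals. Controls of both signs, damping and the nonlinear pendulum are not treated.

\section{Applications to quantum and classical systems}

\subsection{An extremal property of the Kronig--Penney potential}

Let $v\geq0$ be bounded, and let $\Sigma_{\mathrm{ac}}$ be an essential support of the absolutely continuous spectrum of $-\frac{d^2}{dt^2}-v$ on $L^2(0,+\infty)$. Transfer matrices grow subexponentially at almost every energy of $\Sigma_{\mathrm{ac}}$ (see \cite{LS}). The potential $-v_*$ is the Kronig--Penney potential whose first band is exactly $[-b^2,-a^2]$.

\begin{corollary}
Assume that $\Sigma_{\mathrm{ac}}$ contains $[-b^2,-a^2]$ up to a null set. If $v\leq M$ and $\bf(H_1)$ or $\bf(H_2)$ holds, then $\liminf\frac1\tau\int_0^\tau v\geq c_*$, with equality for $v_*$. For every bounded $v\geq0$ with this spectral property,
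\begin{equation}\label{comb}
\liminf_{\tau\to+\infty}\frac1\tau\int_0^\tau v\geq\frac{b\tanh(b\bar t)}{\bar t},\qquad\textrm{where}\quad b\tanh(b\bar t)=a\coth(a\bar t),\quad\bar t>0,
\end{equation}
and this constant is the best possible for all $0\leq a<b$.
\end{corollary}

\begin{proof}
Such a $v$ is stabilizing, so Theorem \ref{main_thm} applies. In particular it applies for every large $M$. As $M\to+\infty$, $M\varphi(\omega,p)\to p$ locally uniformly. By \eqref{tstar}, $t_-^*\to\bar t$ and $Mt_+^*\to b\tanh(b\bar t)$. Hence $c_*$ tends to the right-hand side of \eqref{comb}.
\end{proof}

The limiting extremal is a Dirac comb of period $2\bar t$. For $a=0$, the constant in \eqref{comb} is $b^2/s^2\approx0.695\,b^2$, where $s\tanh s=1$. A constant potential needs the depth $b^2$.

\subsection{The compass with a tolerance}

In the experiment of \cite{LT,LT2}, one has $\omega^2\approx3\ \mathrm{s}^{-2}$, and the peak current of $200$ mA corresponds to $M\approx57.5\ \mathrm{s}^{-2}$. Suppose that $\omega^2$ is known within $10\%$, so that $a^2=2.7$ and $b^2=3.3$. Then $\bf(H_1)$ holds. Solving \eqref{tstar} numerically gives one pulse of about $63$ ms every $2.14$ s. The mean current is about $5.9$ mA, against $11.5$ mA for the best constant current. In the linearized undamped model, no open-loop current of one sign and of amplitude at most $200$ mA, periodic or not, stabilizes this whole range at a lower average.

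\begin{thebibliography}{99}
\small
\bibitem{AS} M.~S. Ashbaugh, R. Svirsky, Periodic potentials with minimal energy bands, \emph{Proc. Amer. Math. Soc.} 114 (1992), 69--77.
\bibitem{CL} R. Carmona, J. Lacroix, \emph{Spectral Theory of Random Schr\"odinger Operators}, Birkh\"auser, 1990.
\bibitem{CS} E.~D. Courant, H.~S. Snyder, Theory of the alternating-gradient synchrotron, \emph{Ann. Physics} 3 (1958), 1--48.
\bibitem{DS} P. Deift, B. Simon, Almost periodic Schr\"odinger operators III. The absolutely continuous spectrum in one dimension, \emph{Comm. Math. Phys.} 90 (1983), 389--411.
\bibitem{GT} J. Garnett, E. Trubowitz, Gaps and bands of one dimensional periodic Schr\"odinger operators, \emph{Comment. Math. Helv.} 59 (1984), 258--312.
\bibitem{KO} C.-Y. Kao, B. Osting, Extremal spectral gaps for periodic Schr\"odinger operators, arXiv:1805.04210.
\bibitem{Kotani} S. Kotani, Ljapunov indices determine absolutely continuous spectra of stationary random one-dimensional Schr\"odinger operators, in \emph{Stochastic Analysis (Katata/Kyoto, 1982)}, North-Holland, 1984, 225--247.
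\bibitem{Krein} M.~G. Krein, On certain problems on the maximum and minimum of characteristic values and on the Lyapunov zones of stability, \emph{Amer. Math. Soc. Transl. (2)} 1 (1955), 163--187.
\bibitem{LS} Y. Last, B. Simon, Eigenfunctions, transfer matrices, and absolutely continuous spectrum of one-dimensional Schr\"odinger operators, \emph{Invent. Math.} 135 (1999), 329--367.
\bibitem{LT} A. Lazarus, E. Tr\'elat, A meaningful optimal control problem in quantum and classical physics, arXiv:2507.13125.
\bibitem{LT2} A. Lazarus, E. Tr\'elat, Optimal dynamical stabilization, \emph{Phys. Rev. E} 113 (2026), 034204.
\bibitem{PR} A. Poltoratski, C. Remling, Reflectionless Herglotz functions and Jacobi matrices, \emph{Comm. Math. Phys.} 288 (2009), 1007--1021.
\bibitem{Ransford} T. Ransford, \emph{Potential Theory in the Complex Plane}, Cambridge University Press, 1995.
\bibitem{SS} M. Shamis, S. Sodin, On the measure of the absolutely continuous spectrum for Jacobi matrices, arXiv:1007.5033.
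\end{thebibliography}

\end{document}
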